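\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{How thick must the X be?\\ Sparse forms for defective perplectic and symplectic normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R_n$ be the $n\times n$ reversal matrix. De la Cruz and Saltenberger proved that a diagonalizable $R_n$-normal matrix is perplectically similar to a matrix supported on the diagonal and the anti-diagonal (the $X$-form). We study how much the two strokes of the $X$ have to be thickened for defective matrices. For every block-Toeplitz $R_n$-normal matrix, that is, every orthogonal sum of nonderogatory ones, we determine the least width up to absolute constants. Its largest value over such matrices with Jordan blocks of size at most $k\le n$ has order $\sqrt{k}$. For unrestricted $R_n$-normal matrices, width $3$ suffices if all Jordan blocks have size at most two, whereas blocks of size three can force $(n-7)^2/32$ nonzero entries ($n\ge7$). We also show that, outside a nowhere dense set, an $X$-form is a sparsest member of the perplectic similarity class. All results carry over to the symplectic scalar product.
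\end{abstract}

\section{Introduction}

A nonsingular matrix $B=\pm B^H\in\MM_n(\CC)$ defines the scalar product $[x,y]=x^HBy$ and the adjoint $A^\star=B^{-1}A^HB$. One calls $A$ \emph{$B$-normal} if it commutes with $A^\star$, and $P$ \emph{$B$-unitary} if $P^HBP=B$. We consider
$$R_n=[\delta_{i,n+1-j}]_{i,j=1}^n\qquad\text{and}\qquad J_{2m}=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix},$$
whose unitary matrices are called perplectic and symplectic, respectively.

Classifying all $B$-normal matrices is as hard as classifying commuting pairs of matrices \cite{GR90}. Complete results are known for scalar products with few negative squares \cite{GR90,HS}, for block-Toeplitz normal matrices \cite{GR93} and for polynomially normal matrices \cite{Mehl}. The block-Toeplitz class consists of the orthogonal sums of nonderogatory normal matrices. It contains the diagonalizable normal matrices and all selfadjoint, skewadjoint and unitary ones. Its canonical form is built from triangular Toeplitz blocks, which in general fill a whole triangle.

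De la Cruz and Saltenberger \cite{CS} looked for a \emph{sparse} form. They reduced every diagonalizable $R_n$-normal matrix to $X$-form and every diagonalizable $J_{2m}$-normal matrix to a matrix with four diagonal blocks, and they showed that this covers an open and dense set. A Jordan block of size three rules out the $X$-form even under arbitrary similarity \cite{Mabilat}. To see how far their theorem extends, one therefore has to allow more entries.

We say that $A=[a_{ij}]$ has \emph{$X_w$-form} if
$$a_{ij}=0\quad\text{whenever}\quad |i-j|>w\ \text{ and }\ |i+j-n-1|>w.$$
The \emph{width} $w(A)$ is the least $w$ for which $A$ is perplectically similar to a matrix in $X_w$-form. We obtain the following bounds for the largest width of an $n\times n$ matrix whose Jordan blocks have size at most $k\le n$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
class of $R_n$-normal matrices & largest width & \\ \hline
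all, $k=1$ & $0$ & \cite[Thm.\,5]{CS}\\
all, $k=2$ & at most $3$ & Theorem \ref{thm:two}\\
all, $k\ge3$ & between $n/128-1$ and $n/2$ & Theorem \ref{thm:three}\\
block-Toeplitz, any $k$ & between $(\sqrt{2k}-3)/8$ and $2\sqrt{2k}$ & Theorem \ref{thm:sqrt}
\end{tabular}
\end{center}
The last line comes from our main result, Theorem \ref{thm:main}. It states that \emph{each} block-Toeplitz $R_n$-normal matrix satisfies
$$\tfrac18\big(d(A)-1\big)\le w(A)\le 2d(A)-1,$$
where $d(A)$ is the least number such that $A$ and $A^\star$ satisfy a nontrivial polynomial relation of at most this degree on each Jordan block.

The reduction uses the generalized Lanczos process of Elsner and Ikramov \cite{EI}, who brought Euclidean normal matrices to block tridiagonal form with blocks of size $O(\sqrt n)$ in finitely many steps. For the role of polynomial relations between $A$ and $A^H$ in that process see \cite{Huhtanen,BDG}. The indefinite case differs in two respects. First, a Euclidean normal matrix is unitarily diagonalizable, so its band only reflects the method of reduction. Our lower bounds hold for all perplectic similarities. Second, in an indefinite scalar product the Krylov spaces may be degenerate, or their inertia may not fit $R_n$. Most of our work goes into excluding this. We deduce it from a subadditivity property of the Hilbert functions of jets of plane curves (Proposition \ref{prop:subadd}).

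Section \ref{s:basics} fixes the notation. Section \ref{s:band} contains the main theorem, and Section \ref{ss:sharp} gives an explicit Jordan block for which the square root cannot be avoided, even with a dense border or a low-rank correction. In Section \ref{s:small} we treat unrestricted normal matrices with Jordan blocks of size at most one, two and three. There we also show that the $X$-form is generically as sparse as possible. Section \ref{s:symp} transfers the results to $J_{2m}$, and Section \ref{s:conc} concludes.

\section{Basic definitions and notation}\label{s:basics}

Until Section \ref{s:symp} the scalar product is Hermitian, and orthogonality always refers to it. The \emph{signature} of a nondegenerate subspace is its number of positive squares minus its number of negative squares. Thus $R_n$ has signature $0$ or $1$. A subspace is \emph{neutral} if the scalar product vanishes on it. We write $a_+=\max(a,0)$.

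Put $i'=n+1-i$ and call $\min(i,i')$ the \emph{level} of the index $i$. A matrix has $X_w$-form if and only if $a_{ij}=0$ whenever the levels of $i$ and $j$ differ by more than $w$. Such a matrix has at most $(4w+2)n$ nonzero entries. Since
\begin{equation}\label{eq:adj}
(A^\star)_{ij}=\overline{a_{j'i'}},
\end{equation}
its adjoint has $X_w$-form too.

A perplectic similarity is a change to a \emph{perplectic basis}, that is, a basis with $[p_i,p_j]=\delta_{i'j}$. Every nondegenerate space of signature $0$ or $1$ has such a basis. Suppose $\CC^n$ is an orthogonal sum of $A$-invariant subspaces, all of signature $0$ except possibly the last. Then perplectic bases of the summands can be placed on consecutive levels (the perplectic sum of \cite{CS}), so $w(A)$ is at most the largest width of a summand.

Let $A$ be normal, and let $V_{\lambda,\mu}$ be the joint generalized eigenspace of $(A,A^\star)$ for $(\lambda,\mu)$. Then
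\begin{equation}\label{eq:pair}
V_{\lambda,\mu}\perp V_{\lambda_1,\mu_1}\quad\text{unless}\quad(\lambda_1,\mu_1)=(\bar\mu,\bar\lambda).
\end{equation}
Indeed, $(A-\lambda I)^n$ vanishes on the first space, and its adjoint is invertible on the second unless $\mu_1=\bar\lambda$. The same argument applies to $A^\star$. So $V_{\lambda,\bar\lambda}$ is nondegenerate, and for $\mu\ne\bar\lambda$ the spaces $V_{\lambda,\mu}$ and $V_{\bar\mu,\bar\lambda}$ are neutral and dual to each other.

We call a normal matrix $A$ \emph{block-Toeplitz} if $\CC^n$ is an orthogonal direct sum of $A$-invariant subspaces on each of which $A$ is nonderogatory. The summands are also $A^\star$-invariant. By \eqref{eq:pair} we may assume that every summand $V$ is of one of two types, which is the usual description of the class in \cite{GR93}.
\begin{itemize}
\item[(I)] $A$ has a single Jordan block on $V$.
\item[(II)] $V=Q\oplus Q'$, where $Q$ and $Q'$ are neutral, dual to each other and invariant under $A$ and $A^\star$, and $A$ has a single Jordan block on each of them.
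\end{itemize}

Let $\cP_r\subset\CC[x,y]$ be the space of polynomials of total degree at most $r$, with $\cP_r=0$ for $r<0$. The \emph{relation degree} $d(A)$ of a normal matrix $A$ is the least $d$ such that $\CC^n$ is spanned by vectors $v$ satisfying $f(A,A^\star)v=0$ for some nonzero $f\in\cP_d$. The polynomial $f$ may depend on $v$. Clearly $d(A)\ge1$, and $d(A)$ is invariant under perplectic similarity.

We use two published results. The first is the positivity of binomial determinants \cite{GV}, with rows and columns rescaled. The second follows from \cite[Thm.\,1.2]{FHS}. We set $1/c!=0$ for integers $c<0$.

\begin{lemma}\label{lem:GV}
Let $0\le a_1<\dots<a_q$ and $b_1<\dots<b_q$ be integers with $a_j\le b_j$ for all $j$. Then $\det[1/(b_j-a_i)!]_{i,j=1}^q>0$.
\end{lemma}

\begin{lemma}\label{lem:FHS}
Every sesquilinear form on a finite-dimensional complex space has a tridiagonal matrix in some basis.
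\end{lemma}

\section{A band form for block-Toeplitz $R_n$-normal matrices}\label{s:band}

On a Jordan block of size $k$, the adjoint $A^\star$ is a polynomial in $A$. The pair $(A,A^\star)$ can therefore be viewed as a plane curve known up to order $k$. We first prove the facts about such curves that Theorem \ref{thm:main} requires.

Fix $p\in\CC[t]$ with $p(0)=0$. For $f\in\CC[x,y]$ let $\nu(f)\in\{0,1,\dots,\infty\}$ be the order of $f(t,p(t))$ at $t=0$. The set $\cI_l=\{f:\nu(f)\ge l\}$ is an ideal, and $\CC[x,y]/\cI_l\cong\CC[t]/(t^l)$. Its Hilbert function is
\begin{equation}\label{eq:hilb}
h_l(r)=\dim\cP_r/(\cP_r\cap\cI_l)=\#\{a\in\nu(\cP_r):a<l\}.
\end{equation}
If $g\neq0$ has degree $\delta$ and $\nu(g)\ge c$, then $g\cdot(\cP_{r-\delta}\cap\cI_l)\subseteq\cP_r\cap\cI_{l+c}$. Hence
\begin{equation}\label{eq:mult}
h_{l+c}(r)\le\dim\cP_r-\dim\cP_{r-\delta}+h_l(r-\delta).
\end{equation}

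The numbers $n_j$ in the next lemma form the numerical character of Gruson and Peskine. That a gap among them produces a common factor is due to Davis \cite{Davis} and to Ellia and Peskine \cite{EP}. We include a proof of the version we need.

\begin{lemma}\label{lem:char}
Let $l\ge1$, and let $d$ be the least degree of a nonzero element of $\cI_l$. There are integers $n_0\ge\dots\ge n_{d-1}\ge d$ such that
\begin{equation}\label{eq:char}
h_l(r)=\sum_{j=0}^{d-1}\big((r+1-j)_+-(r+1-n_j)_+\big)\quad\text{for all }r.
\end{equation}
If $n_{\delta-1}\ge n_\delta+2$ for some $1\le\delta<d$, then there is a polynomial $g$ of degree $\delta$ such that $c=\nu(g)$ satisfies $0<c<l$ and
\begin{itemize}
\item[(a)] $h_l(r)=\dim\cP_r-\dim\cP_{r-\delta}+h_{l-c}(r-\delta)$ for $r<n_{\delta-1}$,
\item[(b)] $h_l(r)=h_c(r)+l-c$ for $r\ge n_{\delta-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $f\in\cI_l$ of degree $d$. After a linear change of variables, $f$ is monic of degree $d$ in $y$. Then $M=\CC[x,y]/(f)$ is a free $\CC[x]$-module with basis $1,y,\dots,y^{d-1}$. Define the degree of an element of $M$ as the total degree of its remainder modulo $f$. Division by $f$ does not raise the total degree, so the image $M_r$ of $\cP_r$ consists of the elements of degree at most $r$. In particular $\dim M_r=\sum_{j<d}(r+1-j)_+$.

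The submodule $N=\cI_l/(f)$ has finite codimension. The leading forms of its elements span a graded submodule of rank $d$ of a free graded $\CC[x]$-module, and this submodule has a homogeneous basis. Lifting it, we get a basis $q_0,\dots,q_{d-1}$ of $N$ with degrees $n_0\ge\dots\ge n_{d-1}$ and
$$\deg\sum_ju_j(x)q_j=\max_j(\deg u_j+n_j).$$
This proves \eqref{eq:char}. The minimality of $d$ gives $n_j\ge d$.

Now let $n_{\delta-1}\ge n_\delta+2$. The $\CC[x]$-span $N'$ of $q_\delta,\dots,q_{d-1}$ contains all elements of $N$ of degree less than $n_{\delta-1}$. It thus contains $yq_j$ for $j\ge\delta$ and is an ideal of $M$. The ideal $N'\otimes\CC(x)$ of $\CC(x)[y]/(f)$ has dimension $d-\delta$, so it is generated by a monic divisor $g$ of $f$ of degree $\delta$ in $y$. By Gauss' lemma, $f=g\tilde g$ in $\CC[x,y]$, and the total degrees of the factors must be $\delta$ and $d-\delta$. The modules $M/gM$ and $N/N'$ are torsion-free over $\CC[x]$, so $N'=N\cap gM$. Neither $g$ nor $\tilde g$ lies in $\cI_l$, but their product does. Hence $0<c<l$.

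For $r<n_{\delta-1}$, all elements of $\cP_r\cap\cI_l$ are divisible by $g$. So $\cP_r\cap\cI_l=g\cdot(\cP_{r-\delta}\cap\cI_{l-c})$, which is (a). For $r\ge n_{\delta-1}$ the number
$$\dim(gM\cap M_r)-\dim(N'\cap M_r)=\sum_{j=\delta}^{d-1}(n_j-j)$$
does not depend on $r$. Therefore $gM\cap M_r$ maps onto $gM/N'\cong\cI_c/\cI_l$. It follows that $c,\dots,l-1\in\nu(\cP_r)$, which is (b).
\end{proof}

\begin{proposition}\label{prop:subadd}
For all $l,m\ge0$ and all $r$ we have $h_{l+m}(r)\le h_l(r)+h_m(r)$.
\end{proposition}

\begin{proof}
We use induction on $\min(l,m)$, for all $r$ at once. The case $\min(l,m)=0$ is trivial. Let $1\le l\le m$ and apply Lemma \ref{lem:char} to $l$.

Suppose first that $n_{\delta-1}\ge n_\delta+2$ for some $\delta$. If $r<n_{\delta-1}$, then \eqref{eq:mult}, the induction hypothesis and (a) give
\begin{align*}
h_{l+m}(r)&\le\dim\cP_r-\dim\cP_{r-\delta}+h_{l-c+m}(r-\delta)\\
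&\le\dim\cP_r-\dim\cP_{r-\delta}+h_{l-c}(r-\delta)+h_m(r-\delta)\le h_l(r)+h_m(r).
\end{align*}
If $r\ge n_{\delta-1}$, then \eqref{eq:hilb}, the induction hypothesis and (b) give
$$h_{l+m}(r)\le h_{c+m}(r)+l-c\le h_c(r)+h_m(r)+l-c=h_l(r)+h_m(r).$$

Suppose now that there is no such gap, so that $n_j\ge n_0-j$ for all $j$. If $r<d$, then $h_l(r)=\dim\cP_r$. If $r\ge n_0-1$, then $h_l(r)=l$. In both cases the claim follows from \eqref{eq:hilb}, so let $d\le r\le n_0-2$. Put
$$\gamma(s)=\dim\cP_s-\dim\cP_{s-d}=\sum_{j=0}^{d-1}(s+1-j)_+,\qquad\beta=\sum_{j=0}^{d-1}(r+1-n_j)_+,$$
and $u=r+1-d$. Then $h_l(r)=\gamma(r)-\beta$. Since $n_j\ge\max(d,r+2-j)$, we have $(r+1-n_j)_+\le\min(u,j)$. Pairing $j$ with $d-1-j$ yields
$$2\beta\le\sum_{j=0}^{d-1}\big(\min(u,j)+\min(u,d-1-j)\big)\le\sum_{j=0}^{d-1}\min(d,r+1-j)=\gamma(r)-\gamma(r-d).$$
The difference $h_m(r)-h_m(r-d)$ counts the elements of $\nu(\cP_r)\setminus\nu(\cP_{r-d})$ below $m$. As $m\ge l$, we obtain
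$$h_m(r)-h_m(r-d)\ge h_l(r)-h_l(r-d)\ge\gamma(r)-\beta-\gamma(r-d)\ge\beta.$$
Finally, \eqref{eq:mult} for an element of $\cI_l$ of degree $d$ gives
\[h_{l+m}(r)\le\gamma(r)+h_m(r-d)\le\gamma(r)-\beta+h_m(r)=h_l(r)+h_m(r).\qedhere\]
\end{proof}

We can now name a starting vector for which the Lanczos process does not break down. Let $L_r$ be the image of $\cP_r$ in $\CC[t]/(t^k)$ under $f\mapsto f(t,p(t))$. For real $s$ define a symmetric bilinear form on $\CC[t]/(t^k)$ by
$$\langle f,g\rangle_s=\text{the coefficient of $t^{k-1}$ in }\exp(st)f(t)g(t).$$
Multiplying by an exponential to reach general position is a familiar device from the theory of the KP hierarchy \cite{SW}. We write $\bar f$ for $f$ with conjugated coefficients.

\begin{proposition}\label{prop:nobreak}
For all sufficiently large $s$, the form $\langle\cdot,\cdot\rangle_s$ is nondegenerate on every $L_r$. If $p$ is real, then for all sufficiently large $s$ the Hermitian form $\langle\bar f,g\rangle_s$ is nondegenerate of signature $0$ or $1$ on every $L_r$.
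\end{proposition}

\begin{proof}
There are only finitely many distinct spaces $L_r$, so we may fix $r$. Let $a_1<\dots<a_m$ be the elements of $\nu(\cP_r)$ below $k$. Proposition \ref{prop:subadd} gives
$$h_{k-a_j}(r)\ge h_k(r)-h_{a_j}(r)=m-j+1,$$
which means that
\begin{equation}\label{eq:match}
a_j+a_{m+1-j}\le k-1\qquad(j=1,\dots,m).
\end{equation}
Choose a basis $f_j=t^{a_j}+(\text{higher terms})$ of $L_r$, with real coefficients if $p$ is real. As $s\to\infty$, the Gram matrix of the vectors $s^{a_j-(k-1)/2}f_j$ converges to
$$\Gamma=\big[1/(k-1-a_i-a_j)!\big]_{i,j=1}^m.$$
Reverse the columns of the leading $q\times q$ submatrix of $\Gamma$. The result is the matrix of Lemma \ref{lem:GV} with $b_j=k-1-a_{q+1-j}$, and $a_j\le b_j$ holds by \eqref{eq:match}. So the $q$th leading principal minor of $\Gamma$ is nonzero and has sign $(-1)^{q(q-1)/2}$. The pivots of $\Gamma$ therefore have the signs $+,-,+,\dots$, and $\Gamma$ is nonsingular of signature $0$ or $1$. Both claims follow by continuity.
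\end{proof}

This brings us to the main theorem.

\begin{theorem}\label{thm:main}
Every $R_n$-normal matrix $A$ satisfies $w(A)\ge(d(A)-1)/8$. If $A$ is block-Toeplitz, then also $w(A)\le2d(A)-1$.
\end{theorem}

\begin{proof}
Let $A$ have $X_w$-form, let $v$ be a standard basis vector and put $r=8w+1$. The vectors $f(A,A^\star)v$ with $f\in\cP_r$ are supported on a fixed set of at most $2rw+1$ levels. They span a space of dimension at most $4rw+2=\binom r2+2<\binom{r+2}2=\dim\cP_r$. So some nonzero $f\in\cP_r$ annihilates $v$, and $d(A)\le8w+1$.

Now let $A$ be block-Toeplitz. In each summand $V$ we construct nondegenerate subspaces $0=F_{-1}\subseteq F_0\subseteq F_1\subseteq\cdots$ that exhaust $V$ and satisfy
\begin{equation}\label{eq:flag}
AF_r+A^\star F_r\subseteq F_{r+1}.
\end{equation}
Let $k$ be the size of the Jordan blocks of $A$ on $V$.

\emph{Type} (I). Write $A-\lambda I=S+\ii K$ on $V$, where $\lambda$ is the eigenvalue and $S,K$ are selfadjoint. Both are nilpotent polynomials in $A-\lambda I$, and at least one has a nonzero linear term. Call that one $T$. Then $T$ has a single Jordan block, and the other one equals $p(T)$ for a unique $p$ of degree less than $k$. We have $p(0)=0$, and $p$ is real because $p(T)$ is selfadjoint. Take $s$ from Proposition \ref{prop:nobreak}.

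Let $v$ be a cyclic vector of $T$. The numbers $[v,T^jv]$ are real, and $[v,T^{k-1}v]\ne0$ by nondegeneracy. Hence $[f(T)v,g(T)v]$ is the coefficient of $t^{k-1}$ in $u\bar fg$ for a real polynomial $u$ with $u(0)\neq0$. Let $\epsilon$ be the sign of $u(0)$, and let $z$ be a real power series with $z^2=\epsilon\exp(st)/u$. After replacing $v$ by $z(T)v$ we have
$$[f(T)v,g(T)v]=\epsilon\langle\bar f,g\rangle_s.$$
The spaces $F_r=\{f(T)v:f\in L_r\}$ satisfy \eqref{eq:flag}. They are nondegenerate of signature $0$ or $\epsilon$.

\emph{Type} (II). Put $T=A-\lambda I$, where $\lambda$ is the eigenvalue of $A$ on $Q$. On $Q$ we have $A^\star=\mu I+p(T)$ with $p(0)=0$. By duality, $(T^\star)^k=0$ and $A=\bar\mu I+\bar p(T^\star)$ on $Q'$. Take $s$ from Proposition \ref{prop:nobreak} and a cyclic vector $v\in Q$. There is $v'\in Q'$ with $[v',g(T)v]=\langle1,g\rangle_s$ for all $g$, and then $[\bar f(T^\star)v',g(T)v]=\langle f,g\rangle_s$. The spaces
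$$F_r=\{g(T)v+\bar f(T^\star)v':f,g\in L_r\}$$
satisfy \eqref{eq:flag}. They are nondegenerate of signature $0$.

\emph{Size of the steps.} Let $d_V$ be the least degree of a nonzero element of $\cI_k$, for the polynomial $p$ belonging to $V$. We claim that
\begin{equation}\label{eq:dV}
d(A)=\max_Vd_V.
\end{equation}
After an invertible affine change of variables, $\cI_k$ is the ideal of relations between $A$ and $A^\star$ on $V$ (type I) or on $Q$ (type II). The adjoint of a relation on $Q$ is a relation on $Q'$. This gives $d(A)\le\max d_V$. Conversely, the projection of $\CC^n$ onto $V$ or $Q$ along the other summands commutes with $A$ and $A^\star$. The noncyclic vectors of a Jordan block form a hyperplane, so every spanning set of $\CC^n$ contains a vector whose projection is cyclic. A polynomial annihilating this vector is a relation on $V$ or $Q$. This proves \eqref{eq:dV}.

Write $d=d(A)$. By \eqref{eq:char}, $\dim L_r-\dim L_{r-1}\le d_V\le d$. So $V$ is the orthogonal sum of the nondegenerate spaces $W_r=F_r\cap F_{r-1}^\perp$, whose dimensions are at most $d$ for type (I), and even and at most $2d$ for type (II). By \eqref{eq:flag}, $AW_r$ lies in $F_{r+1}$ and is orthogonal to $F_{r-2}$. Thus
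\begin{equation}\label{eq:tri}
AW_r\subseteq W_{r-1}+W_r+W_{r+1}.
\end{equation}

\emph{The perplectic basis.} The summands of odd dimension have signature $\pm1$, and these signatures add up to $0$ or $1$. List first the summands of type (II), then the other summands of even dimension, and then those of odd dimension with signatures $+1,-1,+1,\dots$. Within each summand, list the spaces $W_r$ by increasing $r$. Every partial sum of the resulting list has signature $-1$, $0$ or $1$.

Choose $\sigma(j)=0$ for even $j$ and $\sigma(j)=\pm1$ for odd $j$, in such a way that a partial sum of dimension $j$ has signature $\sigma(j)$. By the law of inertia, there is an orthogonal basis $u_1,\dots,u_n$ that runs through the listed spaces in order and has $[u_j,u_j]=\sigma(j)-\sigma(j-1)$. The plane spanned by $u_{2j-1}$ and $u_{2j}$ has signature $0$, so it is spanned by neutral vectors $p_j,p_{j'}$ with $[p_j,p_{j'}]=1$. For odd $n$ we have $[u_n,u_n]=1$ and put $p_{(n+1)/2}=u_n$. The vectors $p_j$ form a perplectic basis.

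For type (II), the space $W_r+W_{r+1}$ fills at most $2d$ consecutive levels. For type (I) it is contained in at most $d+1\le2d$ consecutive levels. By \eqref{eq:tri}, $A$ has $X_{2d-1}$-form in this basis.
\end{proof}

\subsection{Sharpness of the square root}\label{ss:sharp}

Let $d_k$ be the largest integer with $\binom{d_k+1}2\le k$, so that $\sqrt{2k}-\frac32<d_k<\sqrt{2k}$. The upper triangular nilpotent Jordan block $N_k$ is $R_k$-selfadjoint. Hence
$$E_k=N_k+\ii\big(\exp(N_k)-I_k\big)$$
is $R_k$-normal, and it has a single Jordan block.

The functions $f(t,\exp(t)-1)$ with $f\in\cP_r$ are the linear combinations of the functions $t^a\exp(bt)$ with $a+b\le r$. They form the solution space of a linear differential equation of order $\binom{r+2}2$ with constant coefficients. Their orders at $t=0$, for $f\ne0$, are therefore exactly $0,1,\dots,\binom{r+2}2-1$. It follows that
\begin{equation}\label{eq:Ek}
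d(E_k)=d_k\qquad\text{and}\qquad\{f(E_k,E_k^\star):f\in\cP_{d_k}\}=\CC[E_k].
\end{equation}

\begin{theorem}\label{thm:sqrt}
Let $1\le k\le n$. Every block-Toeplitz $R_n$-normal matrix $A$ with Jordan blocks of size at most $k$ satisfies $w(A)<2\sqrt{2k}$. Some such matrix satisfies $w(A)>(\sqrt{2k}-3)/8$.
\end{theorem}

\begin{proof}
For each summand $V$, the space $\cP_{d_V-1}$ embeds in $\CC[t]/(t^l)$ for some $l\le k$. So $d_V\le d_k$, and the upper bound follows from \eqref{eq:dV} and Theorem \ref{thm:main}. For the lower bound, note that $R_n$ is congruent to $R_k\oplus B'$ for a suitable Hermitian $B'$. Express $E_k\oplus0$ in a perplectic basis for $R_k\oplus B'$. The resulting matrix has relation degree $d_k$ by \eqref{eq:dV} and \eqref{eq:Ek}, and Theorem \ref{thm:main} applies.
\end{proof}

One might hope to do better with a different shape, such as a thin $X$ with a few dense rows and columns. To exclude this we use a linear version of Pl\"unnecke's inequality (compare \cite{Lecouvey}). The proof is Petridis' argument \cite{Petridis}. Products of subspaces denote linear spans of products.

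\begin{lemma}\label{lem:petridis}
Let $\cL$ be a space of commuting operators on a finite-dimensional complex space, with $I\in\cL$. Let $F\ne0$ be a subspace with $\dim\cL F\le\kappa\dim F$. Then some nonzero subspace $F'\subseteq F$ satisfies $\dim\cL^rF'\le\kappa^r\dim F'$ for all $r\ge0$.
\end{lemma}

\begin{proof}
Let $F'$ minimize $\dim\cL F'/\dim F'$. We may assume that the minimum is $\kappa$. We show that $\dim\cC\cL F'\le\kappa\dim\cC F'$ whenever $\cC$ is spanned by invertible operators commuting with $\cL$, by induction on their number. Write $\cC=\cC_0+\CC C$ with $C$ invertible, and put $F''=F'\cap C^{-1}\cC_0F'$. Since $C\cL F''\subseteq\cC_0\cL F'\cap C\cL F'$, we get
\begin{align*}
\dim\cC\cL F'&\le\dim\cC_0\cL F'+\dim\cL F'-\dim\cL F''\\
&\le\kappa(\dim\cC_0F'+\dim F'-\dim F'')=\kappa\dim\cC F'.
\end{align*}
Each power $\cL^j$ contains $I$ and so is spanned by invertible operators. Take $\cC=\cL^j$ for $j=0,\dots,r-1$.
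\end{proof}

We write $A[\alpha,\beta]$ for the submatrix with rows in $\alpha$ and columns in $\beta$, and $A[\alpha]=A[\alpha,\alpha]$.

\begin{theorem}\label{thm:rank}
Let $A$ be perplectically similar to $E_n$. Let $\alpha$ be a union of levels with $n/3\le|\alpha|\le2n/3$, and let $\beta$ be its complement. Then
$$\rank A[\alpha,\beta]+\rank A[\beta,\alpha]\ge\sqrt n/80.$$
In particular, if $n\ge3$ and $A$ is the sum of a matrix in $X_w$-form and a matrix of rank $q$, then $4w+2q\ge\sqrt n/80$.
\end{theorem}

\begin{proof}
Let $b$ be the sum of the two ranks, and suppose that $b<\sqrt n/80$. Put $\cL=\operatorname{span}(I,A,A^\star)$ and $r=d_n$. Then $\cL^r=\CC[A]$ by \eqref{eq:Ek}, and
$$(1+10b/n)^r<\exp(\sqrt2/8)<6/5.$$
Let $F$ and $G$ be the coordinate subspaces belonging to $\alpha$ and $\beta$. By \eqref{eq:adj}, $\dim\cL F\le\dim F+b$, and the same holds for $G$.

The invariant subspaces of $A$ form a chain and are invariant under $\cL$. Let $U_F$ be the largest one with $\dim(F\cap U_F)\ge\frac56\dim U_F$. The image $\tilde F$ of $F$ in $\CC^n/U_F$ again satisfies $\dim\cL\tilde F\le\dim\tilde F+b$. If $\dim\tilde F\ge n/10$, Lemma \ref{lem:petridis} gives $0\ne F'\subseteq\tilde F$ with $\dim F'\ge\frac56\dim\CC[A]F'$. The preimage of $\CC[A]F'$ in $\CC^n$ then contradicts the maximality of $U_F$. Hence $\dim(F\cap U_F)>\dim F-n/10$.

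Define $U_G$ in the same way. By symmetry we may assume $U_F\subseteq U_G$. Then $U_G$ contains $(F\cap U_F)\oplus(G\cap U_G)$, so $\dim U_G>4n/5$. This gives $\dim G\ge\frac56\dim U_G>2n/3$, a contradiction.

For the last statement, let $\alpha$ consist of the first $\lfloor n/3\rfloor$ levels. Each of the two off-diagonal blocks of a matrix in $X_w$-form then has at most $2w$ nonzero rows.
\end{proof}

\section{Sparse forms for $R_n$-normal matrices with small Jordan blocks}\label{s:small}

We now drop the block-Toeplitz assumption and bound only the size of the Jordan blocks.

\subsection{Generic optimality of the $X$-form}

Let $A$ be $R_n$-normal with $n$ distinct eigenvalues $\lambda_j$ and spectral projectors $\Pi_j$. By \eqref{eq:pair}, the map $\Pi\mapsto\Pi^\star$ permutes these projectors. It fixes $\Pi_j$ exactly when the eigenvector of $\lambda_j$ is not neutral. Let $\rho(A)$ be the number of such $j$, and note that $\rho(A)\equiv n\pmod2$. The count $2m-1$ in the next proof is the standard one for spectrally arbitrary patterns \cite{BMOV}. Normality supplies one further entry.

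\begin{theorem}\label{thm:one}
Outside a nowhere dense subset of the $R_n$-normal matrices, $A$ has distinct eigenvalues and the least number of nonzero entries in its perplectic similarity class is $n+2\lfloor\rho(A)/2\rfloor$. This number is attained by a matrix in $X$-form.
\end{theorem}

\begin{proof}
The matrices with distinct eigenvalues form an open and dense subset \cite[Thm.\,6]{CS}. For such a matrix, place each dual pair of neutral eigenvectors on one level. Group the other eigenvectors into pairs of opposite sign, with one left over if $n$ is odd. This gives an $X$-form with at most $n+2\lfloor\rho(A)/2\rfloor$ nonzero entries.

By the Tarski--Seidenberg theorem, the matrices for which fewer entries suffice form a semialgebraic set. Such a set is a finite union of locally closed sets, so it is nowhere dense if its relative interior is empty. All linear combinations of the $\Pi_j$ are normal. It is therefore enough to prove the lower bound when $\lambda_1,\dots,\lambda_n,\bar\lambda_1,\dots,\bar\lambda_n$ are algebraically independent over $\QQ$.

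Let $A$ be any normal matrix with such eigenvalues, and let $\alpha$ be a strong component of its directed graph. Then $g(A)[\alpha]=g(A[\alpha])$ for every polynomial $g$. So $\tr\Pi_j[\alpha]$ is $1$ if $\lambda_j$ is an eigenvalue of $A[\alpha]$, and $0$ otherwise. The matrices $A$ and $A^\star$ are polynomials in each other and thus have the same strong components. By \eqref{eq:adj}, the set $\alpha'=\{i':i\in\alpha\}$ is a strong component as well. If $\Pi_j=\Pi_j^\star$, then
\begin{equation}\label{eq:proj}
(\Pi_j)_{ii}=\overline{(\Pi_j)_{i'i'}},
\end{equation}
so the component to which $\lambda_j$ belongs satisfies $\alpha=\alpha'$.

Let $A[\alpha]$ have size $m$, let it have $z$ nonzero entries, and let $\rho_\alpha$ of its eigenvalues have $\Pi_j=\Pi_j^\star$. A diagonal similarity makes $m-1$ nonzero entries, taken along a spanning tree, equal to $1$. The $m$ eigenvalues are algebraic over the field generated by the other $z-m+1$ nonzero entries. Hence $z\ge2m-1$.

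Suppose that $z=2m-1$ and $\rho_\alpha=m$. Then these other entries are algebraic over $\QQ(\lambda_1,\dots,\lambda_n)$. So are the numbers $(\Pi_j)_{ii}$ with $i\in\alpha$, because a diagonal similarity does not change them. By \eqref{eq:proj} they are also algebraic over $\QQ(\bar\lambda_1,\dots,\bar\lambda_n)$. They are therefore algebraic over $\QQ$. Since $\sum_j(\Pi_j)_{ii}=1$, it follows that $a_{ii}=\sum_j\lambda_j(\Pi_j)_{ii}\ne0$ for all $i\in\alpha$. Only $m-1$ off-diagonal entries remain, so strong connectivity forces $m=1$. As $\alpha=\alpha'$, we have $\alpha=\{(n+1)/2\}$.

Thus $z\ge m+\rho_\alpha$ for every component, except that this central component may fall short by one. Summation over the components gives the lower bound.
\end{proof}

We have $\rho(A)=n$ on a nonempty open set. Consequently, a zero pattern that is attainable for a dense set of $R_n$-normal matrices has at least $n+2\lfloor n/2\rfloor$ free positions. This is exactly the number of positions in the $X$.

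\subsection{Jordan blocks of size two and three}

\begin{theorem}\label{thm:two}
If $A$ is $R_n$-normal and all its Jordan blocks have size at most two, then $w(A)\le3$.
\end{theorem}

\begin{proof}
On $Q=V_{\lambda,\mu}$, the commuting operators $Y=A-\lambda I$ and $Z=A^\star-\mu I$ satisfy $Y^2=Z^2=0$.

Let $\mu\ne\bar\lambda$. If $YZ\ne0$, choose a vector $v$ and a functional $\phi$ with $\phi(YZv)\ne0$. The pairing between $v,Yv,Zv,YZv$ and $\phi,\phi Y,\phi Z,\phi YZ$ is anti-triangular and nonsingular. So $Q$ is the direct sum of the span of these vectors and the common kernel of these functionals. Both summands are invariant, and on the first $Y$ and $Z$ have bandwidth at most $2$. We repeat this until $YZ=0$. Then $Y$ and $Z$ vanish on $U=YQ+ZQ$ and define a pencil of maps $Q/U\to U$. Each block of its Kronecker form has a path as its bipartite graph, so $Y$ and $Z$ are simultaneously tridiagonal in a suitable basis. Together with the dual basis of $V_{\bar\mu,\bar\lambda}$, we obtain an $X_2$-form on $V_{\lambda,\mu}\oplus V_{\bar\mu,\bar\lambda}$.

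Let $\mu=\bar\lambda$, so that $Z=Y^\star$. If the selfadjoint operator $YZ$ is nonzero, choose $v$ with $c=[v,YZv]\ne0$. Then $[Yv,Yv]=[Zv,Zv]=c$ and $[Yv,Zv]=0$, and $YZv$ is orthogonal to $Yv$, $Zv$ and itself. So these four vectors span a nondegenerate subspace of signature $\pm2$ that is invariant under $Y$ and $Z$. We split it off and repeat until $YZ=0$. Now $U=YQ+ZQ$ is neutral, and $Y$ and $Z$ vanish on $U^\perp$. Choose a neutral subspace $U'\subseteq Q$ dual to $U$. By Lemma \ref{lem:FHS}, the form $[x,Yy]$ is tridiagonal in some basis of $U'$. With the dual basis of $U$, this gives an $X_1$-form on $U'\oplus U$. On the orthogonal complement of $U'\oplus U$ in $Q$ we have $A=\lambda I$, so this complement splits into invariant lines of signature $\pm1$.

It remains to place the pieces of signature $\pm2$ and $\pm1$, whose total signature is $0$ or $1$. Form groups with signatures $(2,-2)$, $(1,-1)$, $(2,-1,-1)$ or $(-2,1,1)$ as long as possible. What is left is empty, $(1)$ or $(2,-1)$, and we place it last. Each group has dimension at most $8$ and hence width at most $3$.
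\end{proof}

For blocks of size three no sparse form of any shape exists. The example has three layers of dimensions $q,2q,q$. Normal matrices with this layer structure also occur in the study of indecomposability \cite{Holtz}.

\begin{theorem}\label{thm:three}
For every $n\ge7$ there is an $R_n$-normal matrix $A$ with $A^3=0$ such that every perplectically similar matrix has at least $(n-7)^2/32$ nonzero entries. In particular $w(A)\ge n/128-1$, although $d(A)\le3$.
\end{theorem}

\begin{proof}
Let $q=\lfloor n/4\rfloor$ and $D=\operatorname{diag}(1,\dots,q)$. Let $C=[c_{ij}]$ be a Hermitian $q\times q$ matrix with $\|C\|_2<1$ whose $q^2$ real parameters, and hence whose entries, are algebraically independent over $\QQ$. Put
$$B=\begin{bmatrix}0&0&0&I\\0&I&D&0\\0&D&C&0\\I&0&0&0\end{bmatrix},\quad
S=\begin{bmatrix}0&0&0&0\\I&0&0&0\\0&0&0&0\\0&I&D&0\end{bmatrix},\quad
K=\begin{bmatrix}0&0&0&0\\0&0&0&0\\I&0&0&0\\0&D&C&0\end{bmatrix}.$$
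Since $C-D^2$ is negative definite, $B$ is nonsingular of signature $0$. The matrices $BS$ and $BK$ are Hermitian. The products $S^2$, $SK=KS$ and $K^2$ vanish outside the lower left block, where they equal $I$, $D$ and $C$. So $S+\ii K$ is $B$-normal and its cube is zero. Append a zero block with scalar product $R_{n-4q}$, and let $A$ be the matrix of the resulting operator in an arbitrary perplectic basis.

Suppose $A$ has $z$ nonzero entries. The field $\mathbb F$ generated over $\QQ(\ii)$ by these entries and their conjugates has transcendence degree at most $2z$. The matrices $S_1=(A+A^\star)/2$ and $K_1=(A-A^\star)/(2\ii)$ have entries in $\mathbb F$, and
$$S_1^2=YZ,\qquad S_1K_1=YDZ,\qquad K_1^2=YCZ$$
for an $n\times q$ matrix $Y$ and a $q\times n$ matrix $Z$, both of rank $q$. Choose a nonsingular $q\times q$ submatrix $Y_0Z_0$ of $S_1^2$. Multiplying the corresponding submatrices of $S_1K_1$ and $K_1^2$ by its inverse shows that $Z_0^{-1}DZ_0$ and $Z_0^{-1}CZ_0$ have entries in $\mathbb F$. The diagonal matrix units $\Delta_j$ are rational polynomials in $D$. Hence
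$$c_{1i}c_{ij}c_{j1}=\tr(\Delta_1C\Delta_iC\Delta_jC)\in\mathbb F\qquad(2\le i,j\le q).$$
These $(q-1)^2$ numbers are algebraically independent, so $z\ge(q-1)^2/2\ge(n-7)^2/32$. The bound on the width follows from $(4w(A)+2)n\ge(n-7)^2/32$.
\end{proof}

\section{Band forms for $J_{2m}$-normal matrices}\label{s:symp}

Let $n=2m$ and $U=I_m\oplus(-\ii R_m)$. As observed in \cite[Sec.\,4]{CS}, $U^H(\ii R_n)U=J_{2m}$. The map $A\mapsto U^HAU$ therefore carries $R_n$-adjoints to $J_{2m}$-adjoints and perplectic matrices to symplectic ones.

For a $J_{2m}$-normal matrix $A$, let $w(A)$ be the least $w$ such that $A$ is symplectically similar to a matrix whose four $m\times m$ blocks all vanish at the positions with $|i-j|>w$. The case $w=0$ is the four-diagonal-form of \cite{CS}. The block-Toeplitz property, $d(A)$ and $\rho(A)$ are defined as before, and the levels are now the pairs $\{j,m+j\}$.

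\begin{theorem}
Theorems \ref{thm:main}--\ref{thm:three} hold with $n=2m$ for $J_{2m}$-normal matrices under symplectic similarity. Here the $X_w$-form is replaced by the form with four blocks of bandwidth $w$, and $E_n$ is replaced by $U^HE_nU$.
\end{theorem}

\begin{proof}
The bijection $A\mapsto U^HAU$ preserves Jordan structures and polynomial relations between a matrix and its adjoint, and $U$ matches the two orthogonality relations. The matrix $U$ is monomial and matches the pair $\{j,m+j\}$ with $\{j,j'\}$. So the bijection also preserves numbers of nonzero entries, widths and the ranks in Theorem \ref{thm:rank}. Being a homeomorphism, it preserves nowhere dense sets.
\end{proof}

\section{Conclusion}\label{s:conc}

The $X$-form and the four-diagonal-form of \cite{CS} cannot be made sparser for generic normal matrices. With width three they extend to all normal matrices whose Jordan blocks have size at most two. With blocks of size three, quadratically many entries may be needed. In the block-Toeplitz class the width is governed by the relation degree, and its worst case has the order of the square root of the largest Jordan block.

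We have not determined the best constants in these bounds, and we make no claim about the conditioning of the transformations. Our lower bounds for $E_n$ concern widths and off-diagonal ranks. By Theorem \ref{thm:sqrt}, $E_n$ has a form with $O(n^{3/2})$ nonzero entries, and we do not know whether this exponent can be lowered.

\begin{thebibliography}{99}\small

\bibitem{BDG} R. Bevilacqua, G. M. Del Corso and L. Gemignani, Block tridiagonal reduction of perturbed normal and rank structured matrices, arXiv:1306.5607.

\bibitem{BMOV} T. Britz, J. J. McDonald, D. D. Olesky and P. van den Driessche, Minimal spectrally arbitrary sign patterns, \emph{SIAM J. Matrix Anal. Appl.} 26 (2004), 257--271.

\bibitem{Davis} E. D. Davis, Complete intersections of codimension 2 in $\mathbb P^r$: the Bezout--Jacobi--Segre theorem revisited, \emph{Rend. Sem. Mat. Univ. Politec. Torino} 43 (1985), 333--353.

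\bibitem{CS} R. J. de la Cruz and P. Saltenberger, Generic canonical forms for perplectic and symplectic normal matrices, arXiv:2006.16790.

\bibitem{EP} Ph. Ellia and Ch. Peskine, Groupes de points de $\mathbb P^2$: caract\`ere et position uniforme, in: \emph{Algebraic Geometry (L'Aquila, 1988)}, Lecture Notes in Math. 1417, Springer, 1990, 111--116.

\bibitem{EI} L. Elsner and Kh. D. Ikramov, On a condensed form for normal matrices under finite sequences of elementary unitary similarities, \emph{Linear Algebra Appl.} 254 (1997), 79--98.

\bibitem{FHS} V. Futorny, R. A. Horn and V. V. Sergeichuk, Tridiagonal canonical matrices of bilinear or sesquilinear forms and of pairs of symmetric, skew-symmetric, or Hermitian forms, \emph{J. Algebra} 319 (2008), 2351--2371.

\bibitem{GV} I. Gessel and G. Viennot, Binomial determinants, paths, and hook length formulae, \emph{Adv. Math.} 58 (1985), 300--321.

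\bibitem{GR90} I. Gohberg and B. Reichstein, On classification of normal matrices in an indefinite scalar product, \emph{Integral Equations Operator Theory} 13 (1990), 364--394.

\bibitem{GR93} I. Gohberg and B. Reichstein, Classification of block-Toeplitz $H$-normal operators, \emph{Linear Multilinear Algebra} 34 (1993), 213--245.

\bibitem{Holtz} O. Holtz, On indecomposable normal matrices in spaces with indefinite scalar product, arXiv:math/0512585.

\bibitem{HS} O. Holtz and V. Strauss, Classification of normal operators in spaces with indefinite scalar product of rank 2, arXiv:math/0512582.

\bibitem{Huhtanen} M. Huhtanen, Orthogonal polyanalytic polynomials and normal matrices, \emph{Math. Comp.} 72 (2003), 355--373.

\bibitem{Lecouvey} C. Lecouvey, Pl\"unnecke and Kneser type theorems for dimension estimates, \emph{Combinatorica} 34 (2014), 331--358.

\bibitem{Mabilat} F. Mabilat, A dense subset of $M_n(\mathbb R)$ containing diagonalizable matrices, arXiv:2308.15845.

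\bibitem{Mehl} C. Mehl, On classification of normal matrices in indefinite inner product spaces, \emph{Electron. J. Linear Algebra} 15 (2006), 50--83.

\bibitem{Petridis} G. Petridis, New proofs of Pl\"unnecke-type estimates for product sets in groups, \emph{Combinatorica} 32 (2012), 721--733.

\bibitem{SW} G. Segal and G. Wilson, Loop groups and equations of KdV type, \emph{Publ. Math. IH\'ES} 61 (1985), 5--65.

\end{thebibliography}
\end{document}
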